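# Unlinkability Needs a Budget: A Tight Converse for On-device Ad-Measurement Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Browsers are replacing tracking with measurement APIs in which devices send reports to a noisy aggregator and charge them to a local privacy budget. Cookie Monster showed that this budget also provides *unlinkability*: a site can hardly tell whether a set of events lies on one device or on two. We ask whether unlinkability can be obtained in any other way. For a fixed workload of $m$ queries, we prove that every $\eta$-unlinkable system with deterministic device logic already obeys a budget of $O(\eta\log m)$, once its null reports are chosen correctly. This holds for Laplace and Gaussian noise, is tight, and improves on the $O(\eta\sqrt m)$ implied by known results. For adaptive queries the converse fails: under Laplace noise, the required budget can be $\Omega(\eta m/\log m)$. It returns if a small fraction of devices may exhaust their budgets.

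## 1 Introduction

Private ad measurement is converging on one architecture. Devices compute reports from their own events, a trusted service adds the reports and noise, and each device limits its cumulative contribution with a differential privacy (DP) budget. The accounting introduced in Cookie Monster by Tholoniat et al. [14] now underlies the W3C Attribution draft [15].

Budgets have a cost, because exhausted devices send null reports that bias the results. It is therefore worth knowing which guarantees require them. Cookie Monster derives two from its budget. One is individual DP. The other is unlinkability [14, Thm. 2]: with budget $\epsilon$, splitting a device's events between two devices changes output probabilities by at most a factor $e^{3\epsilon}$.

Unlinkability seems to demand much less. It hides only how events are grouped, and it allows arbitrarily large reports. This paper asks: **can an on-device system be unlinkable without having a budget?**

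Our first contribution is a converse to Cookie Monster's theorem (§4). On a fixed workload, every unlinkable system is a budgeted system, up to a logarithmic factor. Mathematically, this is an $O(\log m)$ bound for the Kalton–Roberts problem with values in $\ell_1^m$ or $\ell_2^m$.

Our second contribution shows that the logarithm is necessary and useful (§5.1–5.2). Some measurements can be made with vanishing linkability, although every system that makes them needs a constant budget.

Our final contribution concerns adaptive queries. The worst-case gap becomes polynomial (§5.3), but remains logarithmic for most devices under any fixed distribution (§4.2).

## 2 Review of Budgets and Unlinkability

### 2.1 Example Scenario

**User perspective.** Bea makes several purchases at a shop and clears her cookies between visits. The shop sees each purchase. She does not want it to learn that they came from one browser.

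**Advertiser perspective.** The shop wants to count repeat purchases. A device with a nonempty set $F$ of purchases should report $|F|-1$. Splitting $F$ in two changes the total by one, so constant noise gives unlinkability even though the report is unbounded.

### 2.2 Null Reports

Cookie Monster charges a report for its distance from a *null report*, the value that the attribution function takes on empty data. Each conversion has its own null.

In our example, zero nulls lead to a charge of $|F|-1$. So does giving each purchase the value it would report alone. But a null of one per purchase leads to a charge of exactly one. The system has a small budget, which neither obvious choice of nulls reveals. The question is whether good nulls always exist, simultaneously for a whole workload.

## 3 Overview

Let $p=1$ for Laplace noise and $p=2$ for Gaussian noise. The table gives the worst-case ratio of budget to linkability for $m$ queries.

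| Setting | Implied by earlier work | This paper |
|---|---|---|
| Fixed workload | unbounded, $O(\sqrt m)$ | $\Theta(\log m)$ |
| Adaptive | $O(m^{1/p})$ | $\Omega((m/\log m)^{1/p})$ |
| Adaptive, a fraction $\beta$ may run out | $O(m^{1/p})$ | $O(\log m\cdot\log^{1/p}(2/\beta))$ |

**Main idea.** If no good nulls exist, duality gives a witness: a random record and a random test vector that are uncorrelated, although the record's *report* correlates with the test vector. We pool independent copies of this witness. Unlinkability implies that quadrupling the pool changes the correlation by only a constant. Once the pool has size $\operatorname{poly}(m)$, a central-limit effect destroys the correlation. The original correlation was therefore $O(\log m)$.

Ordinary sums cannot do the pooling, because their largest coordinate grows with the number of event types. We use complex Riesz products, which are bounded in all coordinates at once. Poisson pool sizes make the required identities exact.

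## 4 Formal Modeling and Analysis

### 4.1 Formal System Model

**Records.** Let $U$ be a set of $n$ possible events. A record is any subset $F\subseteq U$, and contains everything that a device's reports can read. A database is a finite list of records.

**Systems.** There are $m$ rounds, with a vector query counting as one round per coordinate. In round $t$, the querier chooses a request $q_t$ from a finite set, possibly using earlier answers. Each device sends a real number $g_t(q_1,\dots,q_t;F)$, which is zero if $F=\emptyset$. The aggregator releases the sum plus fresh noise, either Laplace of scale one or standard Gaussian. Other noise scales are absorbed into $g_t$.

A *workload* is a sequence $w=(q_1,\dots,q_m)$. We write $g^w(F)\in\mathbb R^m$ for the resulting reports.

**Linkability.** Define
$$\eta=\max_w\ \max_{F\cap F'=\emptyset}\ \|g^w(F\cup F')-g^w(F)-g^w(F')\|_p .$$

**Budgets.** A *null schedule* assigns a vector $a_f^w\in\mathbb R^m$ to each event and workload. Put $\ell^w(F)=\sum_{f\in F}a^w_f$. The *spend* of $F$ is $\|g^w(F)-\ell^w(F)\|_p$. A schedule is *online* if coordinate $t$ depends only on $q_1,\dots,q_t$.

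Let $\epsilon_{\rm fix}$ be the minimum, over schedules, of the largest spend over all $w$ and $F$. Let $\epsilon_{\rm on}$ be the same minimum over online schedules. These are the smallest capacities at which a privacy filter never has to alter a report, with and without advance knowledge of the workload.

A standard lemma (cf. [7]) connects these quantities to privacy.

**Lemma 1 (Privacy loss).** *For databases $D,D'$, let $\Delta=\max_w\|\sum_{F\in D}g^w(F)-\sum_{F\in D'}g^w(F)\|_p$. Under Laplace noise, the largest log-likelihood ratio available to a querier is $\Delta$. Under Gaussian noise, the largest Rényi divergence of order $\alpha>1$ is $\alpha\Delta^2/2$.*

Thus $\eta$ is exactly the privacy parameter for splitting a record, and the triangle inequality gives
$$\eta/3\le\epsilon_{\rm fix}\le\epsilon_{\rm on}.$$
With single-epoch reports and filter capacity $\epsilon^G$, Cookie Monster has $\epsilon_{\rm on}\le\epsilon^G$, which recovers its bound $\eta\le3\epsilon^G$. If a record spans several epochs, their capacities add.

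### 4.2 Converse Guarantees

Proofs are in Appendix A.

**Theorem 1 (Unlinkability implies a budget).** *There is an absolute constant $C$ such that, for $p\in\{1,2\}$, every system satisfies*
$$\epsilon_{\rm fix}\le C\,\eta\,\ln\bigl(2\min\{m,n\}\bigr).$$

By Lemma 1, the reports $g-\ell$ then give DP with this parameter under addition or removal of an entire record. The original answers differ from these by a linear function of the event counts, which does not depend on how events are grouped. Everything that an unlinkable system reveals about grouping therefore passes through a DP mechanism.

For adaptive queries, the nulls must be chosen online.

**Theorem 2 (Online budget for most devices).** *For every system and every distribution $\pi$ on records, there is an online schedule with the following property. For every workload and every $\beta\in(0,1)$, the records whose spend exceeds*
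$$\epsilon_{\rm fix}\cdot\bigl(\log_{3/2}(2/\beta)\bigr)^{1/p}$$
*have $\pi$-mass at most $\beta$.*

Given a public prior $\pi$, one can therefore add a filter of this capacity to any unlinkable system. The filter enforces the budget on every record and alters reports only on a set of mass $\beta$.

## 5 Evaluation of the Bounds

We test the converse against three questions, with proofs in Appendix B.

- **Q1:** Is the logarithm necessary?
- **Q2:** Does it enable any new measurement?
- **Q3:** Must Theorem 2 exclude some devices?

### 5.1 Fixed Workloads (Q1)

**Theorem 3 (Tightness).** *For $p\in\{1,2\}$ and $m=n=4^k\ge4$, there is a system with one workload, $\eta\le1$, and $\epsilon_{\rm fix}\ge(\ln m)/11$.*

### 5.2 A Measurement Task (Q2)

Theorem 3 concerns one system's reports, and a budgeted system might learn the same facts from different reports. For Gaussian noise, we rule this out.

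Fix records $F_1,\dots,F_m$ and draw $\lambda$ uniformly from $\{0,1\}^m$. The database contains $F_j$ exactly when $\lambda_j=1$. The querier *succeeds* if it guesses 90% of the bits of $\lambda$.

**Theorem 4 (Task separation).** *For large $m$ and $p=2$, the records can be chosen so that:*

1. *Some system with one workload of $m$ queries and $\eta\le300/\ln m$ allows success with probability $1-e^{-\Omega(m)}$.*
2. *Every system with $\epsilon_{\rm on}\le1/2$ allows success with probability at most $e^{-\Omega(m)}$. This holds for any number of adaptive queries, even if the querier is given the exact event counts.*

### 5.3 Adaptive Workloads (Q3)

**Theorem 5 (Adaptivity breaks the converse).** *Every system has $\epsilon_{\rm on}\le45\,\eta\,m^{1/p}$. For every $m\ge2$, there is a system with binary requests and $12m^6$ events such that*
$$\eta/3\le\epsilon_{\rm fix}\le\Lambda,\qquad \epsilon_{\rm on}\ge\tfrac12m^{1/p}-\Lambda,\qquad\text{where }\Lambda=2\bigl(3\log_2(2m)\bigr)^{1/p}.$$

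This system is unlinkable against every adaptive querier. However, the correct null for each query is known only after the *next* request. The example also shows that the exponent $1/p$ in Theorem 2 cannot be lowered.

## 6 Related Work

**Private measurement.** Delaney et al. [5] classify contribution-bounding rules for attribution. Cookie Monster [14] builds on individual privacy filters [7], and Big Bird [15] extends its budgets across queriers. Naor and Vexler [13] study whether locally randomized reports can be traced to one user or two. We know of no earlier derivation of a budget from unlinkability.

**Nearly additive set functions.** Our proofs use the following theorem of Kalton and Roberts [10].

> **(KR)** If $\nu:2^U\to\mathbb R$ satisfies $\nu(\emptyset)=0$ and $|\nu(F\cup F')-\nu(F)-\nu(F')|\le\delta$ for all disjoint $F,F'$, then some additive set function is uniformly within $45\delta$ of $\nu$.

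Ho and Kania [8] improve the constant. Kochanek [11], building on work on twisted sums such as [3], shows that no dimension-free version holds in $\ell_1$ or $\ell_2$. His Proposition 2.3, with the classical $\sqrt m$ bound on projection constants, gives $O(\sqrt m)$. This is the best earlier bound in terms of $m$ that we know.

**Borrowed ideas.** Theorem 3 is a finite, quantitative form of the Fourier construction of Cabello Sánchez and Salguero-Alarcón [4], based on the Kalton–Peck map [9]. We do not claim that construction as new. Complex Riesz products appear in [4] and in Blei's work on Grothendieck's inequality [2]. Paying a constant per scale goes back to Enflo, Lindenstrauss and Pisier [6]. Theorem 2 uses the exponential potential from online load balancing [1], and Theorem 5 uses the halving argument from online learning [12].

## 7 Conclusion

On fixed workloads, unlinkability and on-device budgeting are equivalent up to a tight logarithmic factor. Under adaptivity they separate polynomially, though only on rare devices.

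These results are structural. The constants are large, and the nulls come from convex programs of size exponential in $n$. We assume deterministic device logic and, as in [14], allow every set of events as a record. Randomized devices, and the logarithmic gap in Theorem 5, remain open.

## A Proofs of Converse Guarantees (§4)

### A.1 Privacy Loss (Lemma 1)

Fix the querier's coins. A transcript determines the workload, and hence the mean vectors $\mu,\mu'$ under $D,D'$. Let $f,f'$ be the transcript densities. For Laplace noise, $f/f'\le e^{\|\mu-\mu'\|_1}$. For Gaussian noise,
$$f^\alpha (f')^{1-\alpha}=f_\alpha\, e^{\alpha(\alpha-1)\|\mu-\mu'\|_2^2/2},$$
where $f_\alpha$ is the transcript density for the adaptive means $\alpha\mu+(1-\alpha)\mu'$. Integrating gives the upper bound. Submitting the maximizing workload attains both bounds. ∎

### A.2 Fixed Workloads (Thm. 1)

Fix a workload and omit it from the notation. If $\eta=0$, then $g$ is additive and there is nothing to prove. Otherwise scale to $\eta=1$, and put $\kappa=45$ and $d=\min\{m,n\}$. Let
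$$B=\min_{\ell\text{ additive}}\max_F\|g(F)-\ell(F)\|_p,$$
and assume $B>0$. After subtracting a minimizer, $\|g(F)\|_p\le B$ for all $F$.

On $\mathbb R^U$, let $\|\cdot\|$ be the sup norm. On $\mathbb R^m$, let it be the sup norm if $p=1$ and the Euclidean norm if $p=2$. Write $\|\cdot\|_*$ for the dual norms.

**Step 1: An almost bilinear form.** Extend $g$ to $x\in\mathbb R^U$ by
$$G(x)=\int_0^\infty\bigl[g(\{x>\tau\})-g(\{x<-\tau\})\bigr]\,d\tau .$$
Then $G(\pm1_F)=\pm g(F)$ and $\|G(x)\|_*\le2B\|x\|$.

For $y\in\mathbb R^m$, apply (KR) to $\langle y,g(\cdot)\rangle$. It gives $h(y)\in\mathbb R^U$ with
$$|\langle y,g(F)\rangle-\langle h(y),1_F\rangle|\le\kappa\|y\|\quad\text{for all }F.$$
Choose the solution of least Euclidean norm, so that $h$ is measurable. Testing on the positive and negative supports of $h(y)$ gives $\|h(y)\|_*\le M\|y\|$, where $M=2(B+\kappa)$. Integrating over level sets gives
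$$|\langle y,G(x)\rangle-\langle h(y),x\rangle|\le2\kappa\|y\|\|x\|.\tag{1}$$
Consequently, for fixed $y$ and any integrable random vector $X$,
$$|\langle y,\mathbb E G(X)-G(\mathbb EX)\rangle|\le4\kappa\|y\|\,\mathbb E\|X\|.\tag{2}$$

**Step 2: A witness.** By Hahn–Banach, there are vectors $y_F$ with
$$\sum_F\|y_F\|=1,\qquad\sum_Fy_F1_F^{\top}=0,\qquad\sum_F\langle y_F,g(F)\rangle=B.$$
Draw $F$ with probability $\|y_F\|$, and multiply the pair $(1_F,\ y_F/\|y_F\|)$ by a uniform sign. The resulting random pair $\omega=(x,y)$ satisfies
$$\|x\|,\|y\|\le1,\quad\mathbb Ex=0,\quad\mathbb Ey=0,\quad\mathbb E\,yx^\top=0,\quad\mathbb E\langle y,G(x)\rangle=B.\tag{3}$$

**Step 3: Pools.** Let $S_N$ be a pool of $\mathrm{Poisson}(N)$ independent copies of $\omega$. Let $z$ stand for either $x$ or $y$. If its norm is the sup norm, define real vectors $R_t,Z_t$ coordinatewise by
$$R_t(S)+iZ_t(S)=\prod_{\omega\in S}(1+itz_\omega).$$
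If its norm is Euclidean, set $Z_t(S)=t\sum_{\omega\in S}z_\omega$ and $R_t(S)=(1,\dots,1)$. Write $X_t$ and $Y_t$ for the two instances of $Z_t$. With $\circ$ the coordinatewise product, both definitions give
$$Z_t(S+\omega)=Z_t(S)+tR_t(S)\circ z_\omega,\qquad\partial_tZ_t(S)=\sum_{\omega\in S}R_t(S-\omega)\circ z_\omega.\tag{4}$$
Since $\mathbb E(1+t^2)^{|S_N|}=e^{Nt^2}$, and $\mathbb Ez=0$, they also give
$$\|R_t(S)\|_\infty\le(1+t^2)^{|S|/2},\qquad\mathbb E\|Z_t(S_N)\|^2\le e^{Nt^2}.\tag{5}$$

Define
$$a(N,s,t)=\mathbb E\langle Y_s(S_N),G(X_t(S_N))\rangle,\qquad a_k=a(4^k/8,\,2^{-k},\,2^{-k}).$$

To estimate $a_0$, condition on the pool size $j$. Size zero contributes $0$, and size one contributes $B$. For $j\ge2$, we have $\|X_1\|\le2^{j/2}$ and $\mathbb E\|Y_1\|\le2^{j/2}$, so the contribution has magnitude at most $2^{j+1}B$. Hence
$$a_0\ge e^{-1/8}\Bigl[\tfrac18-2\bigl(e^{1/4}-\tfrac54\bigr)\Bigr]B\ge B/20.\tag{6}$$

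**Step 4: Each scale costs a constant.** Let $S=S_{2N}$, and form $S'$ by keeping each member independently with probability $1/2$. Then $S'$ and $S-S'$ are independent copies of $S_N$. Taking expectations term by term gives
$$\mathbb E[Z_t(S)\mid S']=Z_t(S'),\qquad\mathbb E[Z_t(S')\mid S]=Z_{t/2}(S).$$

Consider $\mathbb E\langle Y_s(S'),G(X_t(S))\rangle$. Conditioning on $S$ shows that it equals $a(2N,s/2,t)$. Conditioning instead on $S'$, and using (2), (5) and Cauchy–Schwarz, gives
$$|a(2N,s/2,t)-a(N,s,t)|\le4\kappa\, e^{(Ns^2+2Nt^2)/2}.$$

Next consider $\mathbb E\langle Y_s(S),G(X_t(S'))\rangle$. Conditioning on $S'$ shows that it equals $a(N,s,t)$. Conditioning on $S$ and using (2) gives
$$|a(2N,s,t/2)-a(N,s,t)|\le4\kappa\, e^{(2Ns^2+Nt^2)/2}.$$

Take $t=2^{-k}$ and $N=4^k/8$. Apply the first bound at $(N,t,t)$ and the second at $(2N,t/2,t)$ to get
$$|a_{k+1}-a_k|\le8\kappa e^{3/16}\le10\kappa.\tag{7}$$

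**Step 5: Large pools decorrelate.** Keep these values of $t$ and $N$, and let $S=S_N$. We smooth on the side of dimension $d$.

- If $d=m$, let $\varphi=h$ and $(Z,Z')=(Y,X)$.
- Otherwise, let $\varphi=G$ and $(Z,Z')=(X,Y)$.

Primes mark objects belonging to the second side. In both cases $\|\varphi(u)\|_*\le M\|u\|$. Let $\Gamma\sim\mathcal N(0,I_d/d)$ be independent of everything else, so that $\mathbb E\|\Gamma\|^2\le1$. Put $\Phi(u)=\mathbb E\varphi(u+\Gamma)$. Then
$$a_k=\mathbb E\langle\Phi(Z_t(S)),Z'_t(S)\rangle+O(\kappa).\tag{8}$$
In the first case, this follows by writing $a_k=\mathbb E\langle Y_t+\Gamma,G(X_t)\rangle$ and applying (1). In the second, it follows from (2). Both use the moment bound (5).

Differentiating the Gaussian density gives
$$D^2\Phi(u)[v,v]=d\,\|v\|_2^2\ \mathbb E\bigl[(\xi^2-1)\varphi(u+\Gamma)\bigr],$$
where $\xi=\sqrt d\,\langle\Gamma,v\rangle/\|v\|_2$ is standard normal. Cauchy–Schwarz, $\|v\|_2^2\le d\|v\|^2$, and Taylor's theorem yield
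$$\|\Phi(u+v)-\Phi(u)-D\Phi(u)v\|_*\le Md^2\|v\|^2(\|u\|+\|v\|+1).\tag{9}$$

Poisson pools satisfy $\mathbb E\sum_{\omega\in S}f(\omega,S-\omega)=N\,\mathbb Ef(\omega,S)$, where $\omega$ on the right is a fresh copy. Since $Z'_0=0$, (4) gives
$$\mathbb E\langle\Phi(Z_t(S)),Z'_t(S)\rangle=N\int_0^t\mathbb E\bigl\langle\Phi\bigl(Z_t(S)+tR_t(S)\circ z_\omega\bigr),\ R'_\tau(S)\circ z'_\omega\bigr\rangle\,d\tau .$$

Condition on $S$ and expand $\Phi$ around $Z_t(S)$. The zeroth-order term is linear in $z'_\omega$, and the first-order term is bilinear in $(z_\omega,z'_\omega)$. Both have mean zero by (3). With $\rho=(1+t^2)^{|S|/2}$, (5) and (9) bound the remainder by
$$Nt^3Md^2\ \mathbb E\bigl[\rho^3(\|Z_t(S)\|+\rho+1)\bigr].$$
Here $Nt^3=t/8$. The expectation is $O(1)$, by (5) and $\mathbb E\rho^6\le e^{7Nt^2}$. With (8), we obtain an absolute constant $c\ge1$ such that
$$|a_k|\le c\,(\kappa+Md^22^{-k}).\tag{10}$$

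**Step 6: Conclusion.** Take $k=\lceil\log_2(80cd^2)\rceil$. Then (6), (7) and (10) give
$$B/20\le10\kappa k+c\kappa+(B+\kappa)/40.$$
Therefore $B=O(\ln 2d)$. ∎

### A.3 Online Nulls (Thm. 2)

Let $\epsilon=\epsilon_{\rm fix}$. If $\epsilon=0$, then $g$ is its own online schedule. Otherwise define
$$L_t(F)=\epsilon^{-p}\sum_{s\le t}|g_s(F)-\ell_s(F)|^p,\qquad\Psi_t=\mathbb E_\pi(3/2)^{L_t}.$$
In round $t$, choose an additive $\ell_t$ that minimizes $\Psi_t$. A minimizer exists because $\Psi_t$ is continuous and coercive in the restriction of $\ell_t$ to the support of $\pi$. This rule is online.

Fix a workload with optimal nulls $\ell^*$, and let $c_t=|g_t-\ell_t^*|^p/\epsilon^p$. Then $\sum_tc_t\le1$ pointwise. Comparing our choice with $\ell^*_t$ gives
$$\Psi_t-\Psi_{t-1}\le\mathbb E_\pi\bigl[(3/2)^{L_{t-1}}((3/2)^{c_t}-1)\bigr]\le\tfrac12\mathbb E_\pi\bigl[(3/2)^{L_m}c_t\bigr].$$
Summing yields $\Psi_m-1\le\Psi_m/2$, so $\Psi_m\le2$. Markov's inequality finishes the proof. ∎

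## B Proofs of Separations (§5)

In this appendix, inner products of vectors indexed by events are averages over coordinates.

**Lemma 2 (Kalton–Peck estimate).** *Let $\psi(z)=z\phi(\ln|z|)$, with $\psi(0)=0$ and $\phi$ 1-Lipschitz. Then $|\psi(a+b)-\psi(a)-\psi(b)|\le(|a|+|b|)\ln2$.*

*Proof.* For $a,b>0$, the left side is at most $a\ln\frac{a+b}a+b\ln\frac{a+b}b\le(a+b)\ln2$. In general it equals $|\psi(a)+\psi(b)+\psi(c)|$ with $c=-a-b$. This vanishes if any of $a,b,c$ is zero. Otherwise two share a sign, and the first case gives the bound $\max\{|a|,|b|,|c|\}\ln2$. ∎

**Lemma 3 (Johnson bound).** *Let $u_j$ be sign vectors with $|\langle u_i,u_j\rangle|\le\tau^2/2$ for $i\ne j$, and let $z_j=\langle u_j,1_F\rangle$. Every index set $J$ satisfies $\sum_{j\in J}z_j^2\le1+|J|\tau^2/2$. In particular, at most $2/\tau^2$ indices have $|z_j|>\tau$.*

*Proof.* The Gram matrix on $J$ has operator norm at most $1+|J|\tau^2/2$, and $\langle1_F,1_F\rangle\le1$. ∎

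### B.1 Tightness (Thm. 3)

Let $U=\mathbb F_2^{2k}$, with characters $\chi_a$, and let $\psi(z)=z\ln(1/|z|)$. Define
$$T(F)=\sum_{a\ne0}\psi(\langle1_F,\chi_a\rangle)\chi_a,\qquad g=n^{-1/p}\,T.$$
The $\ell_p$ norm of $g$ is the averaged $L_p$ norm of $T$, and $L_p$ norms are at most $L_2$ norms. By Lemma 2 and Parseval, the linkability of disjoint $F,F'$ is at most
$$\bigl(\sqrt{|F|/n}+\sqrt{|F'|/n}\bigr)\ln2\le\sqrt2\ln2<1.$$

For a sign vector $x$, let $F_\pm=\{x=\pm1\}$ and $\hat x(a)=\langle x,\chi_a\rangle$. Then
$$V(x):=\langle x,T(F_+)-T(F_-)\rangle=\sum_{a\ne0}\hat x(a)^2\ln\frac2{|\hat x(a)|}.$$
Nulls with maximum spend $\epsilon$ give a linear map $L$ with $|V(x)-\langle x,Lx\rangle|\le2\epsilon$.

Let $b(u)=(-1)^{u_1u_2+\dots+u_{2k-1}u_{2k}}$, whose Fourier coefficients all have magnitude $n^{-1/2}$. Both $\{\chi_a\}$ and $\{b\chi_a\}$ are orthonormal bases of sign vectors. The average of $\langle x,Lx\rangle$ over either basis is $\operatorname{tr}(L)/n$. The averages of $V$ are $(1-\frac1n)\ln2$ and $(1-\frac1n)(\ln2+\frac12\ln n)$, respectively. Hence $4\epsilon\ge\frac38\ln n$. ∎

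### B.2 Task Separation (Thm. 4)

Let $n=\lceil\sqrt m\rceil$ and $\tau=m^{-1/10}$. For large $m$, Hoeffding's inequality gives sign vectors $u_1,\dots,u_m$ whose inner products with each other and with the all-ones vector have magnitude at most $\tau^2/2$. Set $F_j=\{u_j=1\}$ and $z_j(F)=\langle u_j,1_F\rangle$.

**The unlinkable system.** Let $\psi(z)=z\max\{0,\ln(|z|/\tau)\}$ and $g_j(F)=\frac{100}{\ln m}\psi(z_j(F))$.

A split affects coordinate $j$ only if $|z_j|>\tau$ on one of $F$, $F'$ and $F\cup F'$. By Lemma 3, there are at most $6/\tau^2$ such coordinates. Restricted to them, $z(F)$ and $z(F')$ each have Euclidean norm at most $2$. Lemma 2 gives $\eta\le400\ln2/\ln m<300/\ln m$.

We have $|z_i(F_j)|<\tau$ for $i\ne j$, and $z_j(F_j)=\frac12+o(1)$. So $g(F_j)$ is supported on coordinate $j$, where it equals $5+o(1)$. Thresholding answer $j$ at $2$ recovers $\lambda_j$ with error probability below $0.03$, independently across $j$. Hoeffding's inequality gives part 1.

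**Budgeted systems.** Fix a system, online nulls with spend at most $1/2$, and the querier's coins. For each $e\in\{0,\dots,m\}^U$, define an experiment in which the querier is told $e$ and answer $t$ is
$$\sum_fe_fa_{f,t}+\sum_j\lambda_jK_{tj}+\text{noise},\qquad K_{tj}=g_t(F_j)-\ell_t(F_j).$$
This is the real interaction whenever $e$ is the true count vector. The real success probability is therefore at most the sum of the success probabilities in these $(m+1)^n$ experiments.

Fix $e$. The experiment is defined for all $\lambda\in\mathbb R^m$. Let $f_\lambda$ be its transcript density, and let $\bar f$ be the mixture under the prior $\mathcal N(\frac12\mathbf 1,I)$. A transcript determines $K$, whose columns have norm at most $1/2$. The posterior is Gaussian with precision $I+K^\top K$. By Bayes' rule, for $\lambda\in\{0,1\}^m$,
$$\frac{f_\lambda}{\bar f}=\frac{\text{posterior density at }\lambda}{\text{prior density at }\lambda}\le\det(I+K^\top K)^{1/2}e^{m/8}\le e^{m/4}.$$
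A transcript also determines the guess. Any fixed guess succeeds on at most an $e^{-0.32m}$ fraction of $\{0,1\}^m$. The total success probability is thus at most $(m+1)^ne^{-0.07m}=e^{-\Omega(m)}$. ∎

### B.3 Adaptive Workloads (Thm. 5)

Applying (KR) separately in each round gives the upper bound.

**Construction.** Split $U$ into blocks $U_1,\dots,U_m$, each of size $12m^5$. A *node* is a sign string of length less than $m$. Give each node $v$ of length $t-1$ a sign vector $u_v$ on $U_t$, so that distinct vectors on one block have inner product at most $1/(2m^2)$ in magnitude. Random vectors work, since each of the at most $4^m/8$ pairs on a block fails with probability at most $2e^{-1.5m}$.

Let $z_v(x)=\langle u_v,x|_{U_t}\rangle$, averaging over $U_t$, and write $z_v(F)=z_v(1_F)$. Call $v$ *heavy* for $F$ if $|z_v(F)|>1/m$. By Lemma 3, there are at most $2m^3$ heavy nodes.

Let $H(v)$ count the heavy nodes in the subtree rooted at $v$, with $H=0$ on strings of length $m$. Let $s_v(F)$ be a sign $s$ maximizing $H(vs)$, with ties broken toward $+1$.

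The querier walks down the tree. In round $t$ it is at $v_t=(b_1,\dots,b_{t-1})$, and the device reports
$$g_t(F)=s_{v_t}(F)\,z_{v_t}(F).$$
The querier announces $b_t$ as its next request.

**Small spend in hindsight.** Fix any $b\in\{\pm1\}^m$ and use the additive nulls $b_tz_{v_t}$. They differ from the report only when $s_{v_t}\ne b_t$, and then by $2|z_{v_t}|\le2$.

The quantity $H(v_t)+1$ never increases along the path. It at least halves at each heavy node with $s_{v_t}\ne b_t$, so there are at most $\log_2(2m^3+1)$ such nodes. The nodes that are not heavy contribute at most $m(2/m)^p\le2^p$ to the $p$-th power of the spend. Hence, for every $F$,
$$\sum_t|g_t(F)-b_tz_{v_t}(F)|^p\le2^p\bigl(\log_2(2m^3+1)+1\bigr)\le\Lambda^p.\tag{11}$$

**Large spend online.** Fix an online schedule, and extend each $\ell_t$ linearly to $\mathbb R^U$. Regard $u_{v_t}$ as zero outside $U_t$. Since $\ell_t$ is determined before $b_t$, we can choose the signs successively so that $|b_t-\ell_t(u_{v_t})|\ge1$.

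Put $\delta_t=b_tz_{v_t}-\ell_t$. Let $x=\sum_t\xi_tu_{v_t}$, with independent uniform signs $\xi_t$. Then
$$\mathbb E|\delta_t(x)|^p\ge|\mathbb E\,\xi_t\delta_t(x)|^p=|\delta_t(u_{v_t})|^p\ge1.$$
So some sign vector $x$ has $\|\delta(x)\|_p\ge m^{1/p}$. One of the two sets $F=\{x=\pm1\}$ then has $\|\delta(1_F)\|_p\ge\frac12m^{1/p}$. By (11), its spend is at least $\frac12m^{1/p}-\Lambda$. ∎

**The exponent in Theorem 2.** The sets just exhibited are determined by $(b,\xi)$, so they lie in a fixed family of size at most $4^m$. Let $\pi$ be uniform on this family and let $\beta=4^{-m}/2$. Then no record in the family may be excluded, and the budget must be $\Omega(\log^{1/p}(1/\beta))$, while $\epsilon_{\rm fix}=O((\log\log(1/\beta))^{1/p})$.
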